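\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cP}{\mathcal P}
\newcommand{\cE}{\mathcal E}
\newcommand{\cM}{\mathcal M}
\DeclareMathOperator{\divg}{div}

\title{How Many Samples Must Interact?\\ The Critical Order for Estimating Gradients of Expectations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimators of the gradient of an expectation in which $n$ independent samples interact $k$ at a time. For integrands on $\R^d$ of Sobolev smoothness $1\le s<d/2$, we determine exactly the smallest $k$ at which the optimal mean squared error $n^{-1-2s/d}$ can be reached. Let $N$ be the dimension of the space of polynomials of degree less than $s$. From function values the critical order is $\max(3,N+1)$. From values and gradients it is $2$ for $s\le2$, then $3$ for $s\le 3$, and $\lfloor N/(d+1)\rfloor+1$ thereafter, a number supplied by the Alexander--Hirschowitz theorem. At the critical order the optimal rate is attained by an unbiased \textit{interpolation trick estimator}. Below it every estimator, even a biased or nonlinear one, loses a power of $n$. We find that power exactly for every $k<d$ from values, and for every $k<d-4$ from gradients. It decays geometrically in $k$. The results cover distributions of unbounded support, including Gaussians.
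\end{abstract}

\section{Introduction}

We consider Monte Carlo estimates, from independent samples $x_1,\dots,x_n\sim p(\cdot|\theta)$ in $\R^d$, of
\begin{align}\label{eq:goal}
\mu(f)\equiv\nabla_\theta\E_{x\sim p(\cdot|\theta)}\big[f(x)\big]=\int f(x)\,q(x)\dd x,\qquad q\equiv\nabla_\theta\, p(\cdot|\theta).
\end{align}
Such gradients drive policy search and variational inference; see \citet{mohamed} for a survey. The \textbf{log-derivative trick} \citep{williams} and the \textbf{reparameterisation trick} \citep{kingma} average one term per sample, and so have variance of order $1/n$. \citet{walder} proposed \textbf{pairwise estimators}, which average one term per pair of samples, and showed that these can improve the constant in front of $1/n$. Their motivation was problems in which samples are expensive. Their work raises a basic question: how much can interaction between samples achieve, and how many samples must interact to achieve it?

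The ceiling is classical. For integrands of smoothness $s$, no method has mean squared error below order $n^{-1-2s/d}$ \citep{bakhvalov}. For $s<d/2$ we show that a fixed interaction order reaches this ceiling, and we find the least such order $k^\star$ (Theorem~\ref{thm:critical}). Apart from a parity obstruction at $k=2$, it is the least number of generic points at which the observed data cannot be freely interpolated by a polynomial of degree less than $s$. With gradients and large $d$, three samples suffice up to $s=3$, whereas about $d^2/6$ are needed just beyond. We also find the exact rate at each order up to about $d$ (Theorem~\ref{thm:rates}). Table~\ref{tab:compare} gives a summary. The proofs apply unchanged to $\int fq$ for other weights $q$, and so to ordinary expectations.

Rates faster than $1/n$ from independent samples are known. They have been obtained by kernel smoothing \citep{delyon}, control functionals \citep{oates}, regression and nearest neighbours \citep{kns,blanchet,leluc}, and by displacing the samples under a pairwise repulsion \citep{hawat}. The regression and nearest neighbour rules can reach Bakhvalov's rate, but they have no fixed interaction order. One of the rates of \citet{delyon} agrees with our exponent for $k=2$ without gradients. \citet{chopin} use finite differences as control variates on stratified points, and our null kernels play a similar role on independent ones. Higher order U-statistics are used by \citet{robins} to reach minimax rates for nonlinear functionals, and our lower bounds are in the spirit of the low-degree bounds of \citet{schramm}. We borrow four standard tools: the decomposition of \citet{hoeffding}, Calder\'on's reproducing formula, multilevel correction of residuals \citep[e.g.][]{krieg}, and the optimality of linear rules under Gaussian priors \citep{tww}.

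\begin{table}[t]
\caption{Estimators of \eqref{eq:goal} by interaction order, for smoothness $1\le s<d/2$.\label{tab:compare}}
\vspace{2mm}\centering\footnotesize
\begin{tabular}{c|c|c|c|c}
\toprule
trick: & log-derivative, reparam. & fundamental, representer & cascade & interpolation\\
\midrule
reference: & classical & \citet{walder} & Section~\ref{sec:cascade} & Section~\ref{sec:interp}\\
order: & $1$ & $2$ & $k$ & $k^\star$\\
unbiased: & yes & yes & yes & yes\\
variance: & $n^{-1}$ & $n^{-1}$, when finite & $n^{-\alpha_k}$, see \eqref{eq:alpha} & $n^{-1-2s/d}$\\
\bottomrule
\end{tabular}
\end{table}

\subparagraph{Paper Organisation}
Section~\ref{sec:special} introduces the construction and its simplest instance. Section~\ref{sec:general} states the two theorems. We build the estimator of critical order in Section~\ref{sec:interp}, prove the lower bounds in Section~\ref{sec:lower}, and build the estimators of lower order in Section~\ref{sec:cascade}. Section~\ref{sec:example} treats a Gaussian example and Section~\ref{sec:conclusion} concludes. Two reduction lemmas are proved in the appendices.

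\subparagraph{Notation}
We treat one coordinate of $\theta$ at a time, so $q$ is scalar, and take the integral in \eqref{eq:goal} as the definition of $\mu$. We write $p=p(\cdot|\theta)$, and $P$ for the corresponding law. The index $r\in\{0,1\}$ records what is observed: $Jf=f$ if $r=0$, and $Jf=(f,\nabla f)$ if $r=1$. A weight $w=(w^0,w^1)$ acts by $w\cdot Jf=w^0f+w^1\cdot\nabla f$, with $w^1=0$ if $r=0$. Throughout, $s\ge1$ is real, $t=\lceil s\rceil-1$, and $\cP_t$ is the space of polynomials of degree at most $t$. We put $K_\tau=\tau^{-d}K(\cdot/\tau)$, $g_\xi(x)=e^{\mathrm i\xi\cdot x}$ and $\langle\xi\rangle=(1+|\xi|^2)^{1/2}$. Balls $B(x,\rho)$ are open, and $\eta\in C_c^\infty(B(0,2))$ is a fixed nonnegative radial function equal to $1$ on $B(0,1)$. Constants $c,C>0$ may depend on $d,s,k$ and the family, but not on the sample size, the integrand or the length scales.

\section{A Special Case: Three Samples and No Derivatives}\label{sec:special}

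We begin with the problem of estimating $\int g$, where $g\in C_c^1\cap H^s$ stands for a localised piece of $fq$. A \textit{kernel of order $m$} is an expression
\[
\Phi(g;x_1,\dots,x_m)=\sum_{i=1}^m w_i(x)\cdot Jg(x_i)
\]
whose weights are bounded, invariant under a common translation of the points, and zero on configurations of diameter greater than $4$. Let $U(\Phi)$ be the average of $\Phi/\prod_ip(x_i)$ over ordered $m$-tuples of distinct samples, so that $\E U(\Phi)=\int\Phi$. Let $\Phi_S$ be the Lebesgue integral of $\Phi$ over the variables with index outside $S$, and let $\cM\Phi(y)=\sum_i\Phi_{\{i\}}(y)$.

\begin{definition}\label{def:local}
(Locally attainable exponent.) The exponent $\alpha$ is locally attainable at order $k$ if for every $\nu\ge1$ there are at most three kernels $\Phi^a$, of order at most $k$, such that for all $g$ we have $\sum_a\int\Phi^a=\int g$ and
\begin{align}\label{eq:cost}
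\nu^{-1/2}\Big\|\sum_a\cM\Phi^a\Big\|_2+\sum_a\sum_{|S|\ge2}\nu^{-|S|/2}\|\Phi^a_S\|_2\le C\nu^{-\alpha/2}\|g\|_{H^s}.
\end{align}
\end{definition}

Up to a constant, the left side bounds the standard deviation of $\sum_aU(\Phi^a)$ when $np\ge\nu$ near the support of $g$ (Appendix~\ref{app:global}). It can be checked on exponentials. For fixed relative positions of its arguments, $\Phi_S$ is a convolution applied to $g$, so Plancherel's theorem gives
\begin{align}\label{eq:plancherel}
|\Phi_S(g_\xi;\cdot)|\le A\langle\xi\rangle^s\ \text{ for all }\xi\quad\Longrightarrow\quad\|\Phi_S(g;\cdot)\|_2\le A\sqrt v\,\|g\|_{H^s}.
\end{align}
Here $v$ is the volume of the set of relative positions on which $\Phi_S$ is supported.

Both of our estimators have the form
\begin{align}\label{eq:template}
\boxed{\;U\big(2g(x_1)\big)-U\big(K_H(x_1-x_2)g(x_2)\big)-U\Big(\int_h^H\Phi^\tau\frac{\mathrm d\tau}\tau\Big),\;}
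\end{align}
where $h\le H\le1$ and the $\Phi^\tau$ are kernels of order $k$ with $\int\Phi^\tau=0$. The function $K$ is smooth, radial and supported in the unit ball, with integral $1$ and vanishing moments of orders $1,\dots,t$. The mean of \eqref{eq:template} is then $\int g$. Put $\psi(a)=\divg(aK(a))$. Since $\psi_\tau=-\tau\partial_\tau K_\tau$, the three kernels in \eqref{eq:template}, taken with their signs, satisfy
\begin{align}\label{eq:first}
\sum_a\cM\Phi^a=(g-K_h*g)-\int_h^H\big(\cM\Phi^\tau-\psi_\tau*g\big)\frac{\mathrm d\tau}\tau,
\qquad\|g-K_h*g\|_2\le Ch^s\|g\|_{H^s}.
\end{align}
The pair kernel contributes at most $C\nu^{-1}H^{-d/2}\|g\|_2$ to the second sum in \eqref{eq:cost}. We therefore want $\Phi^\tau$ to be small on smooth functions while $\cM\Phi^\tau$ reproduces $\psi_\tau*g$.

\begin{definition}
(Null kernel and energy.) A kernel of order $k$ is null if it vanishes identically for $g\in\cP_{\max(t,r)}$, and its weights are smooth and supported, modulo translation, in a compact set of configurations of distinct points of diameter at most $1$. The energy of weights $\lambda=(\lambda_1,\dots,\lambda_k)$ at a configuration $x$ is
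\[
\cE(x,\lambda)=\sum_{i\ne j}\lambda_i\cdot(J\log|\cdot|)(x_i-x_j).
\]
The energy of a null kernel is $\int\cE(x,w(x))\dd x_2\cdots\mathrm dx_k$.
\end{definition}

\begin{lemma}\label{lem:null}
(Null kernels give the optimal exponent.) Let $s<d/2$. If there is a null kernel $\Phi$ of order $k$ with non-zero energy, then $1+2s/d$ is locally attainable at order $k$.
\end{lemma}
\begin{proof}
(Of Lemma~\ref{lem:null}.) By translation invariance, with $x_1=0$,
\[
\cM\Phi(y)=\int\sum_{i,j}w_i(x)\cdot Jg(y+x_i-x_j)\dd x_2\cdots\mathrm dx_k .
\]
We first average $\Phi$ over the orthogonal group. This preserves both nullity and the energy, and makes $\cM\Phi$ commute with rotations. The terms with $i=j$ then cancel. Indeed $\sum_iw_i^0=0$ because constants are annihilated, and the vector $\int\sum_iw_i^1$ is rotation invariant, hence zero. Integrating the other terms by parts gives $\cM\Phi=\psi*g$, where $\psi$ is smooth, radial, and supported in the unit ball away from $0$. Its moments of order at most $t$ vanish, and $\int\psi(a)\log|a|\dd a$ is the energy. Scale $\Phi$ so that the energy is $-1$.

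Writing $\psi(\rho)$ for the radial profile, set $K(a)=|a|^{-d}\int_0^{|a|}\psi(\rho)\rho^{d-1}\dd\rho$. Then $K$ is smooth and $\divg(aK)=\psi$. It is supported in the unit ball because $\int\psi=0$. Integration by parts gives $\int K=-\int\psi\log|a|=1$ and $|\gamma|\int a^\gamma K=-\int a^\gamma\psi$. Thus $K$ is admissible in \eqref{eq:template}.

Take $H=1$, $h=\nu^{-1/d}$ and $\Phi^\tau(g;x)=\tau^{-(k-1)d}\Phi(g(\tau\cdot);x/\tau)$. Then $\cM\Phi^\tau=\psi_\tau*g$, so $\int\Phi^\tau=0$, and \eqref{eq:first} bounds the first term of \eqref{eq:cost} as required. Next,
\[
|\Phi^\tau(g_\xi;x)|\le C\tau^{-(k-1)d}|\tau\xi|^s .
\]
For $|\tau\xi|\le1$ this follows from nullity and Taylor's theorem, and for $|\tau\xi|>1$ from $r\le s$. If $|S|=j\ge2$, then \eqref{eq:plancherel} gives $\|\Phi_S^\tau\|_2\le C\tau^{s-(j-1)d/2}\|g\|_{H^s}$. The power of $\tau$ is negative. After integration in $\tau$, the contribution to \eqref{eq:cost} is therefore at most $\|g\|_{H^s}$ times
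\[
C\nu^{-j/2}h^{s-(j-1)d/2}=C\nu^{-1/2-s/d}.
\]
The pair kernel contributes $C\nu^{-1}\|g\|_2$, which is smaller.
\end{proof}

For the simplest instance take $r=0$, $s=1$ and $d\ge3$. The difference $g(x_1)-g(x_2)$ annihilates constants, but on two points its energy is zero. Now add a third point, whose value is not used. The weights $(1,-1,0)$ have energy $\log(|x_1-x_3|/|x_2-x_3|)$. So let $\rho\ge0$ be a smooth bump in the relative positions, supported where $x_3$ is nearer to $x_2$ than to $x_1$. Lemma~\ref{lem:null} applies to $\rho(x)(g(x_1)-g(x_2))$, and triples attain the exponent $1+2/d$. We shall see that no pairwise estimator does.

\section{The General Case: $k$-wise Stochastic Gradient Estimators}\label{sec:general}

Fix a smooth partition of unity $\chi_z=\chi_0(\cdot-z)$, $z\in\mathbb Z^d$, with $\chi_0$ supported in $B(0,\sqrt d)$. Let $B_z=B(z,\sqrt d+4)$ and $p_z=\inf_{B_z}p$. Our integrands are the $f\in C^1(\R^d)$ for which
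\[
\|f\|\equiv\sup_z e^{-|z|}\|\chi_zf\|_{H^s}<\infty .
\]
The weight $e^{-|z|}$ serves only to admit unbounded $f$, such as polynomials.

\begin{definition}
(Regular family.) The family is regular at $\theta$ if $p$ is bounded, continuous and positive, $q$ is smooth and not identically zero, and
$\sum_ze^{|z|}\,\|q\|_{C^m(B_z)}\,p_z^{-\beta}<\infty$ for all $m$ and all $\beta\in(0,1)$.
\end{definition}

We assume regularity from now on. Gaussian location and scale families and their finite mixtures have it. For them $p$ varies by at most a factor $e^{C(1+|z|)}$ on $B_z$, and each derivative of $q$ is bounded by a polynomial times $p$.

\begin{definition}
($k$-wise estimator and its risk.) For $n\ge k$, a $k$-wise estimator is a sum
\[
T=\sum_{S\subseteq\{1,\dots,n\},\,|S|=k}T_S\big((x_i,Jf(x_i))_{i\in S}\big)
\]
of measurable terms which are square integrable for each $f$. The functions $T_S$ may depend on $n$ and on the whole family. We let $V_k(n)$ be the infimum of the numbers $V$ for which some $k$-wise estimator satisfies $\E(T-\mu(f))^2\le V\|f\|^2$ for all $f$.
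\end{definition}

Neither linearity nor unbiasedness is required, and terms involving fewer than $k$ samples are allowed. Extra randomness can be averaged out without increasing the error. Thus $k=1$ covers the log-derivative trick and every reparameterisation, $k=2$ covers leave-one-out baselines and the first-order estimators of \citet{walder}, and $k=n$ covers everything.

\begin{theorem}\label{thm:critical}
(The critical interaction order.) Let $1\le s<d/2$ and $N=\dim\cP_t=\binom{d+t}{t}$. Define
\begin{align}\label{eq:kstar}
\boxed{\;k^\star=\begin{cases}
\max(3,N+1)&\text{if }r=0,\\
2&\text{if }r=1,\ s\le2,\\
3&\text{if }r=1,\ 2<s\le3,\\
\lfloor N/(d+1)\rfloor+1&\text{if }r=1,\ s>3.
\end{cases}\;}
\end{align}
\begin{enumerate}
\item[(a)] If $k\ge k^\star$, then $cn^{-1-2s/d}\le V_n(n)\le V_k(n)\le Cn^{-1-2s/d}$. The upper bound is attained by an unbiased linear estimator.
\item[(b)] If $k<k^\star$, then there is an $\varepsilon>0$ such that $V_k(n)\ge cn^{-1-2s/d+\varepsilon}$ for all large $n$.
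\end{enumerate}
\end{theorem}

Apart from its endpoint, the condition $s<d/2$ is necessary. For a Gaussian family and $s>d/2$, no estimator at all reaches Bakhvalov's rate (Section~\ref{sec:example}).

\begin{theorem}\label{thm:rates}
(Exact rates below the critical order.) Let $\ell_1=2r$, and $\ell_j=2r+1$ for $j\ge2$. Let $k\ge2$ and $s>\ell_{k-1}$, and define
\begin{align}\label{eq:alpha}
\boxed{\;\alpha_k=1+\frac{2s}d\Big(1-\prod_{j=1}^{k-1}\omega_j\Big),\qquad\omega_j=\frac{2(s-\ell_j)}{d+2(s-\ell_j)}.\;}
\end{align}
\begin{enumerate}
\item[(a)] If $\alpha_k<2$, as always holds when $s\le d/2$, then $V_k(n)\le Cn^{-\alpha_k}$. This is attained by an unbiased linear estimator.
\item[(b)] If $k<d-4r$, or if $k=2$ and $d>4r$, then $V_k(n)\ge cn^{-\alpha_k}$ for all large $n$.
\end{enumerate}
\end{theorem}

Each sample beyond the second thus multiplies the gap to Bakhvalov's exponent by $\omega_2$. In the omitted case $s\le\ell_{k-1}$ we have $k\ge k^\star$, so Theorem~\ref{thm:critical} gives the rate when $s<d/2$.

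Both upper bounds pass through the following result, proved in Appendix~\ref{app:global}.

\begin{lemma}\label{lem:global}
(From local to global.) If $\alpha\in[1,2)$ is locally attainable at order $k$, then an unbiased linear $k$-wise estimator has variance at most $Cn^{-\alpha}\|f\|^2$.
\end{lemma}

This estimator needs no reparameterisation and no integrals against $p$. It reads $x_i$, $p(x_i)$ and $J(fq)(x_i)$, and uses the numbers $p_z$ to set its length scales. For $r=1$ this includes $\nabla q(x_i)$.

\section{Interpolation Trick Estimator}\label{sec:interp}

Call $\lambda=(\lambda_1,\dots,\lambda_k)$ a \textit{relation} at $x$ if $\sum_i\lambda_i\cdot JQ(x_i)=0$ for all $Q\in\cP_t$. A non-zero relation exists exactly when some data at $x$ cannot be interpolated from $\cP_t$. We saw that a relation on two points may have zero energy. On three or more points this obstruction disappears.

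\begin{lemma}\label{lem:energy}
(Relations carry energy.) Let $k\ge3$, $d\ge2$ and $t\ge r$. If every configuration of $k$ points has a non-zero relation, then there is a null kernel of order $k$ with non-zero energy.
\end{lemma}
\begin{proof}
(Of Lemma~\ref{lem:energy}.) Choose $x$ so that the evaluation map $Q\mapsto(JQ(x_i))_i$ on $\cP_t$ has its largest possible rank, and so that no two of the vectors $e_{ij}=x_i-x_j$, $i<j$, are parallel. Both conditions hold generically. Let $\lambda\ne0$ be a relation at $x$.

For an invertible matrix $A$, the weights $(\lambda_i^0,A\lambda_i^1)$ form a relation at $Ax$, and the rank there is the same. With $\Sigma=A^\top A$, their energy is
\begin{align}\label{eq:energy}
\sum_{i<j}\Big(\frac{\lambda_i^0+\lambda_j^0}2\log\big(e_{ij}^\top\Sigma e_{ij}\big)+\frac{(\lambda_i^1-\lambda_j^1)^\top\Sigma e_{ij}}{e_{ij}^\top\Sigma e_{ij}}\Big).
\end{align}
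Suppose that this vanishes for every positive definite $\Sigma$. Fix $i<j$, let $e=e_{ij}/|e_{ij}|$, and let $v\perp e$ be a unit vector. For $0<\epsilon<1$ the matrix
\[
\Sigma=\mathrm{Id}-ee^\top+\epsilon^3ee^\top+\epsilon^2(ev^\top+ve^\top)
\]
is positive definite. As $\epsilon\to0$, the terms of \eqref{eq:energy} for all other pairs stay bounded. The term for $(i,j)$ is
\[
\tfrac32(\lambda_i^0+\lambda_j^0)\log\epsilon+\frac{v\cdot(\lambda_i^1-\lambda_j^1)}{\epsilon|e_{ij}|}+O(1).
\]
Hence $\lambda_i^1-\lambda_j^1=c_{ij}e_{ij}$ for a scalar $c_{ij}$, and $\lambda_i^0+\lambda_j^0=0$.

Since $k\ge3$, all $\lambda_i^0$ vanish. Summing $\lambda_i^1-\lambda_j^1$ around any triangle shows that its three $c_{ij}$ agree, so all the $c_{ij}$ agree. Now \eqref{eq:energy} equals $\sum_{i<j}c_{ij}$, so their common value is zero and the $\lambda_i^1$ are equal. If $r=1$, then $\lambda$ annihilates linear functions, which forces $\sum_i\lambda_i^1=0$. In either case $\lambda=0$, a contradiction.

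Some relation at a configuration of maximal rank therefore has non-zero energy. Dilation does not change \eqref{eq:energy}, because $\sum_i\lambda_i^0=0$, so we may take the diameter to be less than $1$. The rank is constant nearby. The relation thus extends to a smooth translation invariant field of relations, with energy of constant sign. Multiplying this field by a nonnegative bump in the relative positions gives the kernel.
\end{proof}

\begin{proof}
(Of Theorem~\ref{thm:critical}(a).) If $r=1$ and $s\le2$, the functional $(x_1-x_2)\cdot(\nabla g(x_1)-\nabla g(x_2))$ annihilates $\cP_1$ and has energy $2$. Multiplying it by a bump gives a null kernel of order $2$. In the other cases $k^\star\ge3$, and Lemma~\ref{lem:energy} applies. For $r=1$ and $2<s\le3$, a relation at distinct points is given by the error of the trapezoidal rule,
\[
g(x_2)-g(x_1)-\tfrac12(x_2-x_1)\cdot\big(\nabla g(x_1)+\nabla g(x_2)\big).
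\]
In the remaining cases $k^\star$ points carry more than $N$ numbers, so a relation exists. Lemmas~\ref{lem:null} and~\ref{lem:global} give the upper bound.

The lower bound is Bakhvalov's argument. In a fixed closed ball on which $q\neq0$, place $2n$ disjoint balls $B(y_i,2h)$ with $h\asymp n^{-1/d}$. Let $fq=\sum_i\pm\eta((\cdot-y_i)/h)$, with independent random signs. Then $\|f\|\le Ch^{-s}$. At least $n$ of the balls contain no sample, so $\mu(f)$ has conditional variance at least $cnh^{2d}\ge c/n$ given the data. Hence $V_n(n)\ge ch^{2s}/n$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

We first reduce to linear estimators. Fix $\chi\in C_c^\infty$ with $\int\chi=1$, supported where $q\ne0$, and put $I(F)=\int\chi F$. Let $m_0=\lceil s\rceil+d+2$ and $\|F\|_h=\|F(h\,\cdot)\|_{H^{m_0}}$. This norm is of order one for a bump of unit height and width $h$, and $|F|+h|\nabla F|\le C\|F\|_h$. The following is proved in Appendix~\ref{app:linear}.

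\begin{lemma}\label{lem:linear}
(Linearisation.) Let $V>V_k(n)$, and fix at most $k+1$ scales in $(0,1]$. There is a bounded weight $w(z;y_1,\dots,y_{k-1})$, symmetric in the $y_i$, with the following property. Let $\varphi(F;x)=\sum_{i=1}^kw(x_i;x_{-i})\cdot JF(x_i)$, and let $\varphi_j$ be its integral over $x_{j+1},\dots,x_k$ with respect to $P$. Then $|\varphi_0(1)-1|\le C\sqrt V$. Moreover, for $1\le j\le k$ and each chosen scale $h$, there is a function $\Xi_{j,h}$ such that for all $F\in C_c^\infty$ and all $x=(x_1,\dots,x_j)$,
\begin{align}\label{eq:xi}
|\varphi_j(F;x)-I(F)|\le\|F\|_h\,\Xi_{j,h}(x),\qquad\|\Xi_{j,h}\|_{L^2(P^j)}\le C\sqrt V\,n^{j/2}h^{-s}.
\end{align}
\end{lemma}

Because \eqref{eq:xi} holds for all $F$ at once, we may choose $F$ depending on $x$. In what follows we may assume $\varphi_0(1)\ge1/2$, since otherwise $V\ge c$.

\subsection{Interpolation Forces a Loss}

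\begin{lemma}\label{lem:gap}
(Polynomial gap.) Suppose that some configuration of $k$ points has no non-zero relation. Then there is an $\varepsilon>0$ with $V_k(n)\ge cn^{-1-2s/d+\varepsilon}$ for all large $n$.
\end{lemma}

The idea is that $k$ samples cannot tell a narrow bump from a polynomial of degree less than $s$, on which the estimator must be much more accurate. We apply this once for each sample, on successively larger scales.

\begin{proof}
(Of Lemma~\ref{lem:gap}.) Put $h=n^{-1/d}$ and $W=1+(Vn^{1+2s/d})^{1/2}$. For $\vartheta\in(0,1)$ to be fixed below, let $\rho_k=n^{1/(d+s)}$, let $\rho_j=\rho_{j+1}^\vartheta$ for $1\le j<k$, and let $\rho_0=2$. Apply Lemma~\ref{lem:linear} with the scales $\sigma h$, where $\sigma\in\{1,\rho_1,\dots,\rho_k\}$. For these $\sigma$,
\begin{align}\label{eq:W}
\|\Xi_{j,\sigma h}+\sigma^{-s}\|_{L^2(P^j)}\le CWn^{(j-1)/2}\sigma^{-s},\qquad(\sigma h)^d\le\sigma^{-s}.
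\end{align}
Let $D_j(\rho)$ be the set where $x_2,\dots,x_j\in B(x_1,\rho h)$. Since $p$ is bounded, $P^j(D_j(\rho))\le C\rho^Cn^{-(j-1)}$. Define
\[
a_j(\rho)=\int_{D_j(\rho)}\sup\big\{|\varphi_j(F;x)|:\ F\in C_c^\infty(B(x_1,\rho h)),\ \|F\|_h\le1\big\}\dd P^j(x),
\]
and put $\bar a_j=\sum_{i=j}^ka_i$ and $\bar a_{k+1}=0$.

\subparagraph{Step 1: inclusion and exclusion.}
Let $F$ be supported in a ball $B$, with $JF=0$ at $x_1,\dots,x_j$. Then $\varphi(F;x,y)\prod_l(1-\mathbb I_B(y_l))=0$ for all $y=(y_1,\dots,y_{k-j})$. Expanding the product and integrating gives
\begin{align}\label{eq:incl}
|\varphi_j(F;x)|\le C\sum_{i>j}\int_{B^{i-j}}|\varphi_i(F;x,y)|\dd P^{i-j}(y).
\end{align}
Apply this with $j=0$, $B=B(z,h)$ and $F=F_0((\cdot-z)/h)$, where $F_0\in C_c^\infty(B(0,1))$ has integral $1$. Then integrate against $h^{-d}\dd z$. The functions $F$ integrate to the constant $1$. On the right, a given $y$ contributes only if $z\in B(y_1,h)$ and $y\in D_i(2)$. Hence
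\begin{align}\label{eq:start}
\tfrac12\le\varphi_0(1)\le C\,\bar a_1(2).
\end{align}

\subparagraph{Step 2: passing to a larger scale.}
Let $\rho<\rho'$ be consecutive terms of $\rho_0,\dots,\rho_k$, so that $\rho'\ge2\rho$ for large $n$. Let $1\le j\le k$. By hypothesis, the evaluation map on $\cP_t$ at $j$ points is onto for some configuration. Its matrix therefore has a maximal minor $\Delta_j$ which is a non-zero polynomial in the relative positions. Put $\delta=(\rho')^{-(s-t)/2}$, and call $x\in D_j(\rho)$ \textit{bad} if $|\Delta_j((x_i-x_1)_{i\le j}/h)|<\delta$.

The bad set has probability at most $C\rho^C\delta^\beta n^{-(j-1)}$ for some $\beta>0$. To see this when $\Delta_j$ is not constant, rotate the variables so that it is a multiple of a monic polynomial of degree $1/\beta$ in the first one. On each line in that direction, bad points lie within $C\delta^\beta$ of a root. The functions $F$ in the definition of $a_j(\rho)$ have $|I(F)|\le C$. By \eqref{eq:xi}, \eqref{eq:W} and the Cauchy--Schwarz inequality, the bad set contributes at most $CW\rho^C\delta^{\beta/2}$ to $a_j(\rho)$.

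For any other $x$ and any such $F$, Cramer's rule gives $Q\in\cP_t$ with $JQ(x_i)=JF(x_i)$ for $i\le j$. Its coefficients in the variable $(\cdot-x_1)/h$ are at most $C\rho^C/\delta$. Put $F'=Q\,\eta(2(\cdot-x_1)/(\rho'h))$. Then
\[
\|F'\|_{\rho'h}\le C\rho^C\delta^{-1}(\rho')^t,\qquad\|F-F'\|_h\le C(\rho')^C .
\]
Also $|I(F')|\le C(\rho'h)^d\|F'\|_{\rho'h}$. By \eqref{eq:xi} and \eqref{eq:W} at scale $\rho'h$, the term $\varphi_j(F';x)$ contributes at most $CW\rho^C\delta^{-1}(\rho')^{t-s}=CW\rho^C\delta$. The remainder $F-F'$ satisfies the hypothesis of \eqref{eq:incl} with $B=B(x_1,\rho'h)$. It therefore contributes at most $C(\rho')^C\bar a_{j+1}(\rho')$.

Summing these estimates over the indices from $j$ to $k$, we find $0<c_0\le1\le C_0$, independent of $\vartheta$, such that
\begin{align}\label{eq:recur}
\bar a_j(\rho_{j-1})\le CW\rho_{j-1}^{C_0}\rho_j^{-c_0}+C\rho_j^{C_0}\,\bar a_{j+1}(\rho_j).
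\end{align}

\subparagraph{Step 3: iteration.}
Take $\vartheta=c_0/(4kC_0)$. Iterating \eqref{eq:recur} gives
\[
\bar a_1(2)\le CW\sum_{j=1}^k(\rho_0\cdots\rho_{j-1})^{2C_0}\rho_j^{-c_0}\le CW\rho_1^{-c_0/2}.
\]
By \eqref{eq:start}, $W\ge c\rho_1^{c_0/2}$, which is a positive power of $n$.
\end{proof}

\subsection{The Exact Loss}

We define the scales behind \eqref{eq:alpha} for a general sample size $\nu\ge1$. Put $u_k=\nu$ and $u_j=u_{j+1}^{\omega_j}$, and let
\begin{align}\label{eq:scales}
h_j=(u_j/\nu)^{1/d},\qquad\Lambda_j=\prod_{i<j}(h_{i+1}/h_i)^{\ell_i}\,h_i^{d/2}.
\end{align}
Thus $h_1\le\dots\le h_k=1$, and each ratio $h_{j+1}/h_j$ is a positive power of $\nu$. The definition of $\omega_j$ says that $(h_{j+1}/h_j)^{2(s-\ell_j)}=\nu h_j^d$. By induction on $j$,
\begin{align}\label{eq:balance}
\nu^{-j/2}h_j^s\,\Lambda_j^{-1}=\nu^{-1/2}h_1^s=\nu^{-\alpha_k/2},\qquad1\le j\le k .
\end{align}

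\begin{proof}
(Of Theorem~\ref{thm:rates}(b).) Take $\nu=n$ so large that $h_{j+1}\ge2h_j$, and apply Lemma~\ref{lem:linear} with these scales. Let $w_j(z;y_1,\dots,y_{j-1})$ be the $P$-integral of $w$ over its other arguments. For $x=(x_1,\dots,x_j)$ put $L_j(F;x)=\sum_{i\le j}w_j(x_i;x_{-i})\cdot JF(x_i)$, so that
\begin{align}\label{eq:split}
\varphi_j(F;x)=L_j(F;x)+(k-j)\int w_{j+1}(z;x)\cdot JF(z)\dd P(z).
\end{align}
Define $E_j=\Xi_{j,h_j}+h_j^d$. Put $b_k=0$, and for $j<k$ put
\[
b_j(x)=\int_{B(x_1,2h_j)}\big(|w_{j+1}^0(z;x)|+h_j^{-1}|w_{j+1}^1(z;x)|\big)\dd P(z).
\]
Let $\Omega_j$ be the set where $|x_{i+1}-x_1|<2h_i$ for all $i<j$. In this proof, norms of functions of $j$ points are taken in $L^2(\Omega_j,P^j)$.

Let $j\ge2$ and $x\in\Omega_j$. Suppose that $Q\in\cP_\ell$, with $\ell\le3$, has coefficients at most $A$ in the variable $(\cdot-x_1)/h_{j-1}$. Then $F=Q\,\eta((\cdot-x_1)/h_j)$ agrees with $Q$ near each $x_i$, and $\|F\|_{h_j}\le CA(h_j/h_{j-1})^\ell$. By \eqref{eq:xi} and \eqref{eq:split},
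\begin{align}\label{eq:poly}
|L_j(Q;x)|\le CA\,(h_j/h_{j-1})^\ell\,(E_j+b_j)(x).
\end{align}

\subparagraph{Step 1: the first pair.}
Put $\eta_x=\eta((\cdot-x)/h_1)$. Since $\varphi_0(1)=k\int w_1^0\dd P$, equation \eqref{eq:split} gives
\begin{align}\label{eq:base}
\frac{\varphi_0(1)}k=\int\varphi_1(\eta_x;x)\dd P(x)-(k-1)\iint w_2(z;x)\cdot J\eta_x(z)\dd P(z)\dd P(x).
\end{align}
Write $\eta(a)=\zeta(|a|^2)$ and $u=|z-x|^2/h_1^2$. The polynomial
\[
Q_{x,z}(y)=\zeta(u)+2r\,\zeta'(u)\,(y-x)\cdot(y-z)/h_1^2
\]
has degree at most $\ell_1$ and bounded coefficients at scale $h_1$. It satisfies $JQ_{x,z}(z)=J\eta_x(z)$ and $JQ_{x,z}(x)=J\eta_z(x)$. Symmetrising in $x$ and $z$, the double integral in \eqref{eq:base} equals $\frac12\int_{\Omega_2}L_2(Q_{x,z};x,z)\dd P^2$. Since $P^2(\Omega_2)\le Ch_1^d$, inequality \eqref{eq:poly} yields
\begin{align}\label{eq:chain1}
c\le\|E_1\|+\Lambda_2\|E_2+b_2\|.
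\end{align}

\subparagraph{Step 2: each further point.}
Let $2\le j<k$, $\ell=2r+1$, $x\in\Omega_j$ and $z\in B(x_1,2h_j)$. Write $\delta h_j$ for the distance from $z$ to the affine hull of $x_1,\dots,x_j$. This hull has codimension at least $d-k+2>2\ell$. So $0<\delta\le2$ for almost every $z$, and
\begin{align}\label{eq:codim}
\int_{B(x_1,2h_j)}\delta^{-2\ell}\dd P(z)\le Ch_j^d .
\end{align}
Let $l$ be an affine function which vanishes on the hull, with $l(z)=1$ and $|\nabla l|=1/(\delta h_j)$. Given $v=(v^0,v^1)$ with $|v^0|\le1$ and $|v^1|\le1/h_j$, put
\[
Q=v^0\,l\quad\text{if }r=0,\qquad Q=l^2\big(v^0+(v^1-2v^0\nabla l)\cdot(\cdot-z)\big)\quad\text{if }r=1.
\]
Then $Q\in\cP_\ell$, $JQ(z)=v$, and $JQ(x_i)=0$ for $i\le j$. Its coefficients at scale $h_j$ are at most $C\delta^{-\ell}$. So \eqref{eq:poly} gives
\[
|w_{j+1}(z;x)\cdot v|=|L_{j+1}(Q;x,z)|\le C\delta^{-\ell}(h_{j+1}/h_j)^\ell\,(E_{j+1}+b_{j+1})(x,z).
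\]
Take the supremum over $v$, and integrate in $z$ using the Cauchy--Schwarz inequality and \eqref{eq:codim}. Taking norms in $x$ then gives
\begin{align}\label{eq:chain2}
\Lambda_j\|b_j\|\le C\Lambda_{j+1}\|E_{j+1}+b_{j+1}\|.
\end{align}

\subparagraph{Step 3: conclusion.}
Combining \eqref{eq:chain1}, \eqref{eq:chain2}, \eqref{eq:xi} and \eqref{eq:balance},
\[
c\le\sum_{j=1}^k\Lambda_j\|E_j\|\le C\sqrt V\,n^{\alpha_k/2}+\sum_{j=1}^k\Lambda_jh_j^d .
\]
The last sum tends to zero, because $h_1\to0$ and each factor of $\Lambda_j$ is at most $h_i^{d/2-\ell_i}\to0$. Hence $V\ge cn^{-\alpha_k}$.
\end{proof}

To finish the proof of Theorem~\ref{thm:critical} we need the following part of the theorem of \citet{ah}; see also \citet[Theorem~1.1]{bo}. It is usually stated over $\mathbb C$. It holds over $\R$ because it asserts that a minor is a non-zero polynomial.

\begin{theorem}\label{thm:ah}
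(Alexander--Hirschowitz.) If $t\ge3$ and $d\ge5$, then for generic $x_1,\dots,x_k$ the map $Q\mapsto(Q(x_i),\nabla Q(x_i))_{i\le k}$ on $\cP_t$ has rank $\min\big(k(d+1),\binom{d+t}t\big)$.
\end{theorem}

\begin{proof}
(Of Theorem~\ref{thm:critical}(b).) For $k=1$, take $h_1$ in \eqref{eq:base} to be a small constant. Then $1/2\le C(\sqrt{Vn}\,h_1^{-s}+h_1^d)$, and so $V\ge c/n$. If $k=2<k^\star$, then $s>2r$ and $d>2s>4r$, so Theorem~\ref{thm:rates}(b) applies.

Let $3\le k<k^\star$. If $r=0$, then $k\le N$, and evaluations at $k$ generic points are linearly independent on $\cP_t$. If $r=1$, then $t\ge3$, $d>6$ and $k(d+1)\le N$, so by Theorem~\ref{thm:ah} generic configurations have no non-zero relation. In both cases Lemma~\ref{lem:gap} applies.
\end{proof}

\section{Extension to Lower Orders: The Cascade Estimator}\label{sec:cascade}

We now match the lower bound of Theorem~\ref{thm:rates}. Its proof suggests the design: a close pair of samples, corrected by further samples at increasing distances.

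Assume $\alpha_k<2$ and put $\ell=2r+1$. The scales \eqref{eq:scales} satisfy $h_j=h_1^{\beta_j}$, where $1=\beta_1>\dots>\beta_k=0$ do not depend on $\nu$. For $\tau\in[h_1,1]$ put $\tau_j=\tau^{\beta_j}$. In \eqref{eq:template} take $h=h_1$ and $H=h_1^\epsilon$, with $\epsilon\in(0,1)$ so small that $\nu^{-2}H^{-d}\le\nu^{-\alpha_k}$ for all $\nu\ge1$. Fix an integer $M\ge s/(\epsilon(1-\beta_2))$, and let $K$ have vanishing moments of orders $1,\dots,M$.

For an anchor point $y$, define the remainder
\[
G_y(a)=g(y+a)-g(y)-\tfrac r2\,a\cdot\big(\nabla g(y+a)+\nabla g(y)\big).
\]
If $g\in\cP_M$, then $G_y$ lies in $\cP'=\operatorname{span}\{a^\gamma:\ell\le|\gamma|\le M\}$. Choose $\pi_\gamma\in C_c^\infty(B(0,1))$ dual to the monomials of degree at most $M$, and set
\[
\Pi_j(a,b)=\tau_j^{-d}\sum_{\ell\le|\gamma|\le M}(a/\tau_j)^\gamma\,\pi_\gamma(b/\tau_j),\qquad
(A_j^bG)(a)=K_{\tau_j}(b)\,G(a)-\Pi_j(a,b)\,G(b).
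\]
The operator $\int A_j^b\dd b$ annihilates $\cP'$, and $A_j^bG$ equals $K_{\tau_j}(b)G$ modulo $\cP'$. Next put
\[
\kappa=-K_{\tau_2},\quad\Psi=\psi_\tau\quad\text{if }r=0;\qquad\qquad\kappa=2\nabla(K_{\tau_2}),\quad\Psi(a)=aK_\tau(a)\quad\text{if }r=1 .
\]
In both cases $\kappa$ is orthogonal to $\cP'$, $\int\Psi=0$, and $\Psi*\nabla^rg=\psi_\tau*g$. Taylor's theorem gives
\begin{align}\label{eq:highpass}
\|\Psi*F\|\le C\tau^{m}\|\nabla^{m-r}F\|,\qquad r\le m\le M,
\end{align}
in both $L^1$ and $L^\infty$. Writing $a_i=x_i-y$, our kernel is
\begin{align}\label{eq:cascade}
\boxed{\;\begin{aligned}
\Phi^\tau(g;x)&=\tfrac12\big(\Psi(x_1-x_2)\cdot R(x_2)+\Psi(x_2-x_1)\cdot R(x_1)\big),\\
R(y)&=\kappa(a_3)\,\big(A_3^{a_4}\cdots A_{k-1}^{a_k}G_y\big)(a_3).
\end{aligned}\;}
\end{align}
For $k=3$ the product of operators is empty, and for $k=2$ we take $R=\nabla^rg$. The kernel is supported where $|x_{i+1}-x_1|\le2\tau_i$ for all $i$.

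\begin{proof}
(Of Theorem~\ref{thm:rates}(a).) By Lemma~\ref{lem:global} it suffices to verify \eqref{eq:cost}. The pair kernel is controlled by the choice of $H$. For $2\le j\le k$ put
\[
\Theta_j(\tau)=\nu^{-j/2}(\tau_1\cdots\tau_{j-1})^{-d/2}\,\tau^{2r}\,\tau_2\,\tau_j^{s-\ell}.
\]
This is $\nu^{-j/2}$ times a fixed power of $\tau$, and $\Theta_j(h_1)=\nu^{-\alpha_k/2}$ by \eqref{eq:balance}. As $\alpha_k<2\le j$, the power is negative. Hence $\int_{h_1}^1\Theta_j(\tau)\dd\tau/\tau\le C\nu^{-\alpha_k/2}$. So, besides bounding \eqref{eq:first}, we need only show that each $S$ with $|S|\ge2$ satisfies
\begin{align}\label{eq:need}
\nu^{-|S|/2}\|\Phi^\tau_S\|_2\le C\,\Theta_j(\tau)\,\|g\|_{H^s}\qquad\text{for some }j.
\end{align}
If $k=2$, then $\cM\Phi^\tau=\psi_\tau*g$ and $|\Phi^\tau(g_\xi;x)|\le C\tau^{2r-d}|\xi|^{2r}$, which suffices. Let $k\ge3$, so that $s>\ell$. Since $\int\Psi=0$, we have $\Phi_S^\tau=0$ whenever $S$ contains neither $1$ nor $2$. In particular $\int\Phi^\tau=0$.

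\subparagraph{Step 1: pointwise bounds.}
Expanding the operators writes $R(y)$ as a sum, over chains $3=i_0<\dots<i_m\le k$, of terms
\[
\pm\,\kappa(a_3)\prod_{l=1}^m\Pi_{i_l-1}(a_{i_{l-1}},a_{i_l})\;G_y(a_{i_m})\prod_{\text{other }i\ge4}K_{\tau_{i-1}}(a_i).
\]
Each term is supported where $|a_i|\le\tau_{i-1}$ for all $i$. There $|\kappa|\le C\tau_2^{-r-d}$, and $|\Pi_{j}(a_{i+1},a_{j+1})|\le C(\tau_i/\tau_j)^\ell\tau_j^{-d}$ for $i<j$. Each derivative in $y$ of a factor $\kappa$, $\Pi$ or $K$ multiplies its bound by at most $C/\tau_2$.

Write $|g|_m=\sup|\nabla^mg|$ and $Y=\prod_{i=2}^{k-1}\tau_i^{-d}$. We have $|G_y(x-y)|\le C|x-y|^\ell|g|_\ell$. The ratios of scales telescope, giving $|R|\le CY\tau_2^{\ell-r}|g|_\ell$. For $r=1$ we also have
\[
\big|\nabla_y[G_y(x-y)]\big|=\tfrac12\big|\nabla g(x)-\nabla g(y)-\nabla^2g(y)(x-y)\big|\le C|x-y|^2|g|_3,
\]
and hence $|\nabla R|\le CY\tau_2|g|_3$. In that case $\Psi$ is odd, so $\Phi^\tau=\frac12\Psi(x_1-x_2)\cdot(R(x_2)-R(x_1))$. For both values of $r$ we conclude that
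\begin{align}\label{eq:point}
|\Phi^\tau(g;x)|\le CY\tau^{-d}\,\tau^{2r}\tau_2\,|g|_\ell .
\end{align}
For $g=g_\xi$ we may instead use $|\nabla_y^m[G_y(x-y)]|\le C|\xi|^m(1+|\xi||x-y|)^r$. This gives
\begin{align}\label{eq:smooth}
|\nabla^mR|\le CY(|\xi|+\tau_2^{-1})^{r+m},\qquad0\le m\le M.
\end{align}

\subparagraph{Step 2: the first marginals.}
Integrating $R$ over $x_3$ gives $\int\kappa G_y$ times $\prod_{i\ge4}K_{\tau_{i-1}}(a_i)$. So $\cM\Phi^\tau=\Psi*\bar R$, where $\bar R(y)=\int\kappa(a)G_y(a)\dd a$. Integration by parts gives $\bar R=\nabla^rg+\tilde\kappa*g$, for a smooth $\tilde\kappa$ with $\|\nabla^m\tilde\kappa\|_1\le C\tau_2^{-r-m}$. By \eqref{eq:highpass},
\[
\|\cM\Phi^\tau-\psi_\tau*g\|_2\le C(\tau/\tau_2)^M\|g\|_2\le C\tau^{s/\epsilon}\|g\|_2 .
\]
Since $H^{s/\epsilon}=h_1^s$, the function in \eqref{eq:first} has norm at most $Ch_1^s\|g\|_{H^s}$. By \eqref{eq:balance} this is the required bound.

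\subparagraph{Step 3: $S$ contains exactly one of $1$ and $2$.}
Here $\Phi_S^\tau$ is $\frac12\Psi*R$, integrated over the other absent variables. For $g=g_\xi$, apply \eqref{eq:highpass} and \eqref{eq:smooth} with both $m=r$ and $m=M$ in \eqref{eq:highpass}. With $\sigma=\tau|\xi|+\tau/\tau_2$, we obtain
\[
|\Psi*R|\le CY\min(\sigma^r,\sigma^M)\le CY\big(|\tau\xi|^s+(\tau/\tau_2)^M\big)\le CY\tau^s\langle\xi\rangle^s .
\]
Integrating out a variable $x_{i+1}$ removes its factor $\tau_i^{-d}$ from $Y$. By \eqref{eq:plancherel} and $\tau_i\ge\tau\ge\nu^{-1/d}$, the left side of \eqref{eq:need} is at most $C\nu^{-1}\tau^{s-d/2}\|g\|_{H^s}$. Since $\tau^s\le\tau^{2r}\tau_2^{s-2r}$, this proves \eqref{eq:need} with $j=2$.

\subparagraph{Step 4: $S$ contains $1$ and $2$.}
If $S=\{1,\dots,k\}$, then \eqref{eq:point} and \eqref{eq:plancherel} give \eqref{eq:need} with $j=k$. Otherwise let $j+1$ be the first index outside $S$. For $j\ge3$,
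\[
\int R(y)\dd x_{j+1}=\kappa(a_3)\Big(A_3^{a_4}\cdots A_{j-1}^{a_j}\int A_j^bG_y\dd b\Big)(a_3)\prod_{i>j+1}K_{\tau_{i-1}}(a_i),
\]
and the case $j=2$ was computed in Step 2. In either case $\int\Phi^\tau\dd x_{j+1}$ annihilates $\cP_M$, and depends on $g$ only within distance $2\tau_j$ of $x_1$.

For an integer $m$ with $\ell\le m\le M$, we may therefore subtract from $g$ its Taylor polynomial of degree $m-1$ at $x_1$, and then multiply by $\eta((\cdot-x_1)/(3\tau_j))$. The resulting function $\tilde g$ has $|\tilde g|_\ell\le C\tau_j^{m-\ell}|g|_m$. Apply \eqref{eq:point} to $\tilde g$, with $g=g_\xi$. Take $m=\lceil s\rceil$ if $\tau_j|\xi|\le1$, and $m=\ell$ otherwise. This gives
\[
|\Phi_S^\tau(g_\xi;\cdot)|\le C\tau^{2r}\tau_2\,\tau_j^{s-\ell}\,|\xi|^s\prod_{i\ge1:\ i+1\in S}\tau_i^{-d}.
\]
Now apply \eqref{eq:plancherel}. The indices $1,\dots,j$ of $S$ produce $\Theta_j(\tau)$. Each further index $i+1\in S$ contributes a factor $(\nu\tau_i^d)^{-1/2}\le1$. This proves \eqref{eq:need}.
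\end{proof}

\section{Illustrative Example}\label{sec:example}

\subparagraph{Gaussian Mean.}
Let $e$ be a unit vector and take $p(\cdot|\theta)=\mathcal N(\theta e,\mathrm{Id})$ at $\theta=0$, so that $q(x)=(e\cdot x)\,p(x)$. For $d=10$ and $s=4$ we have $N=286$. The two theorems give $V_k(n)\asymp n^{-\alpha}$, with $\alpha$ as follows to three decimals.
\begin{center}\small
\begin{tabular}{c|ccccc|c}
\toprule
order $k$ & $1$ & $2$ & $3$ & $4$ & $5$ & first $k$ with $\alpha=1.8$\\
\midrule
values & $1$ & $1.444$ & $1.667$ & $1.750$ & $1.781$ & $287$\\
values and gradients & $1$ & $1.571$ & $1.762$ & $1.794$ & $1.799$ & $27$\\
\bottomrule
\end{tabular}
\end{center}
A few interacting samples give most of the available gain, although many are needed for all of it.

\subparagraph{Greater Smoothness.}
For smoother integrands the tails of the Gaussian impose a second ceiling.

\begin{corollary}\label{cor:gauss}
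(Gaussian rates.) For this family $V_n(n)\ge n^{-2-o(1)}$, whatever the value of $s$. If $2\le k<d-4r$ and $s>\ell_{k-1}$, then $V_k(n)=n^{-\min(\alpha_k,2)+o(1)}$.
\end{corollary}
\begin{proof}
(Of Corollary~\ref{cor:gauss}.) Choose $\rho\asymp\sqrt{\log n}$ with $P(B(\rho e,2))=1/(2n)$, and let $f=\eta(\cdot-\rho e)$. Then $\|f\|\le C$ and $\mu(f)\ge\exp(-C\rho)/n$. With probability at least $1/2$ the data are those of the zero function, on which an estimator of finite risk returns $0$. This proves the first claim.

If $\alpha_k<2$, the second claim is Theorem~\ref{thm:rates}. Otherwise, note that $\alpha_k$ is continuous in $s$ and is less than $2$ at the lower end of the range of $s$. Since $\|f\|$ increases with $s$, we may apply Theorem~\ref{thm:rates}(a) at smaller values of $s$ whose exponents approach $2$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We determined how many samples must interact for an estimator of the gradient of an expectation to be rate optimal. The answer is set by polynomial interpolation, and unbiasedness costs nothing in the rate.

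Two limitations remain. First, for $d-4r\le k<k^\star$ we have shown only that the loss in the exponent is positive and at most $(2s/d)\prod_{j<k}\omega_j$. Its exact value appears to depend on nearly degenerate configurations, since \eqref{eq:codim} fails in that range. Second, our results concern sample size at fixed dimension. We have not tracked how the constants depend on $d$, and direct evaluation of \eqref{eq:template} may involve order $n^k$ terms. Whether these estimators help at practical sample sizes is open.

\appendix

\section{Proof of Lemma~\ref{lem:global}}\label{app:global}

We recall Hoeffding's decomposition. A U-statistic with a symmetric square integrable kernel $\phi$ of order $m$ is its mean plus orthogonal terms of orders $j=1,\dots,m$. The term of order $j$ has variance $\binom mj^2\binom nj^{-1}\sigma_j^2$, where
\begin{align}\label{eq:hoeffding}
\operatorname{Var}\big(\E[\phi\,|\,x_1,\dots,x_j]\big)=\sum_{i=1}^j\binom ji\sigma_i^2 .
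\end{align}

\begin{proof}
(Of Lemma~\ref{lem:global}.) Suppose that $np\ge\nu$ within distance $4$ of the support of $g$. The first-order term of $\sum_aU(\Phi^a)$ is the centred sample mean of $\sum_a\cM\Phi^a/p$. Its variance is at most $\nu^{-1}\|\sum_a\cM\Phi^a\|_2^2$. For $U(\Phi^a)$, the conditional expectation in \eqref{eq:hoeffding} is an average of functions $\Phi_S^a/\prod_{i\in S}p(x_i)$ with $|S|=j$ and permuted arguments. The term of order $j$ therefore has variance at most $C\nu^{-j}\max_{|S|=j}\|\Phi^a_S\|_2^2$. Hence the standard deviation of $\sum_aU(\Phi^a)$ is at most $C$ times the left side of \eqref{eq:cost}.

Now put $g_z=\chi_zfq$ and $\nu_z=np_z$. For the finitely many $z$ with $\nu_z\ge1$, estimate $\int g_z$ using the kernels of Definition~\ref{def:local} with $\nu=\nu_z$. For every other $z$ use the sample mean of $g_z/p$, whose standard deviation is at most $\nu_z^{-1/2}\|g_z\|_2\le\nu_z^{-\alpha/2}\|g_z\|_2$. The sum of these estimators is $k$-wise, linear and unbiased. Its standard deviation is at most
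\[
C\sum_z\nu_z^{-\alpha/2}\|g_z\|_{H^s}\le Cn^{-\alpha/2}\|f\|\sum_ze^{|z|}\,\|q\|_{C^{\lceil s\rceil}(B_z)}\,p_z^{-\alpha/2}.
\]
The series converges by regularity, since $\alpha/2<1$. This also shows that the sum of the estimators converges in $L^2$.
\end{proof}

\section{Proof of Lemma~\ref{lem:linear}}\label{app:linear}

\begin{proof}
(Of Lemma~\ref{lem:linear}.) Take a $k$-wise estimator with mean squared error at most $V\|f\|^2$. Averaging over permutations of the sample does not increase the error, and produces a U-statistic with a symmetric kernel $\phi$. Let $\phi_j$ be the conditional expectation of $\phi$ given $x_1,\dots,x_j$. Comparing \eqref{eq:hoeffding} with the variance of the U-statistic, and adding the squared bias, gives
\begin{align}\label{eq:marg}
\int(\phi_j-\mu(f))^2\dd P^j\le n^jV\|f\|^2,\qquad0\le j\le k .
\end{align}

For each chosen scale $h$, let $Z_h$ be a centred stationary Gaussian field with spectral density $\langle\xi\rangle^{-2m_0}$. Its paths are $C^1$. Let $Z_0$ be a standard normal variable, take all of these independent, and put
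\[
Z=Z_0+\sum_hh^sZ_h(\cdot/h),\qquad f=\chi Z/q .
\]
Then $\mu(f)=I(Z)$. Moreover $\E\|f\|^2\le C$, because
\[
\E\|\chi Z_h(\cdot/h)\|_{H^s}^2\le C\int\langle\xi/h\rangle^{2s}\langle\xi\rangle^{-2m_0}\dd\xi\le Ch^{-2s}.
\]
By \eqref{eq:marg} with $j=k$, the kernel $\phi$ is square integrable jointly in $x$ and $Z$.

For fixed $x$, project $\phi$ orthogonally onto the closed linear span of all the Gaussian variables. Now $\phi$ is a function of $X=(JZ(x_i))_{i\le k}$, and any variable in that span which is orthogonal to $X$ is independent of it. The projection is therefore $X^\top\operatorname{Cov}(X)^+\,\E[X\phi]$, where $+$ denotes the pseudo-inverse. These coefficients are measurable in $x$ and equivariant under permutations. So the projection has the form $\varphi(Z;x)$ for a weight $w$ with the required symmetry. It commutes with integration in $x$ and fixes $I(Z)$. Hence \eqref{eq:marg} gives
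\begin{align}\label{eq:bayes}
\int\E\big(\varphi_j(Z;x)-I(Z)\big)^2\dd P^j\le CVn^j,\qquad0\le j\le k.
\end{align}
Set all $k$ weights to zero at those $x$ where one of them exceeds a threshold. As the threshold grows, the truncated kernel converges in $L^2$. We may thus take $w$ bounded, at the cost of doubling $C$.

By linearity and independence, \eqref{eq:bayes} holds for each summand of $Z$ separately. The summand $Z_0$, with $j=0$, gives $|\varphi_0(1)-1|\le C\sqrt V$. For the others, fix $x$ and put $\Gamma(F)=\varphi_j(F(\cdot/h);x)-I(F(\cdot/h))$. This is an integral of $JF$ against a finite measure. Fourier inversion and the Cauchy--Schwarz inequality give
\[
|\Gamma(F)|^2\le C\|F\|_{H^{m_0}}^2\int|\Gamma(g_\xi)|^2\langle\xi\rangle^{-2m_0}\dd\xi=C\|F\|_{H^{m_0}}^2\,\E\,\Gamma(Z_h)^2 .
\]
Thus \eqref{eq:xi} holds with $\Xi_{j,h}(x)=C(\E\,\Gamma(Z_h)^2)^{1/2}$, the bound on its norm being \eqref{eq:bayes} for the summand $h^sZ_h(\cdot/h)$.
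\end{proof}

\end{document}
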